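\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Call}{\mathit{Call}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\lpo}{>_{\mathrm{lpo}}}
\newcommand{\lpoeq}{\geq_{\mathrm{lpo}}}
\newcommand{\emb}{\trianglelefteq}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\lst}{\mathit{list}}
\newcommand{\code}{\mathit{code}}
\newcommand{\down}{\mathit{down}}
\begin{document}
\title{Term-acceptability of logic programs: when do small measures and polynomial-time orders suffice?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Serebrenik and De Schreye showed that a definite program LD-terminates for a set of atomic queries exactly when its recursive calls decrease in some well-founded order. The order in their proof is the call relation itself. We determine, for finite languages, when simple orders can take its place.

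One lexicographic path order, applied to a computable encoding of atoms of \emph{linear size}, suffices if and only if the heights of the LD-trees of all calls are bounded by a function in an explicit class $\LL$. This class contains every function provably total in Peano arithmetic. The same condition holds if and only if there are \emph{two} such encodings, computable in \emph{polynomial time}, such that every call exceeds each of its recursive descendants under one of them. Finitely many arbitrary simplification orders, with encodings of elementary size, prove nothing more. Beyond $\LL$, two polynomial-time decidable well-orders suffice if and only if the heights have a computable bound. Neither the number two nor the linear size can be reduced.
\end{abstract}

\section{Introduction}
Results on the termination of logic programs come in two kinds. \emph{Characterisations} say that a program terminates if and only if there is a witness of some sort, usually a level mapping~\cite{AP,PRS}. \emph{Methods} look for a witness in a restricted family, such as path orders or polynomial interpretations~\cite{Polytool,SGST}. The witnesses delivered by the characterisations are read off the LD-trees, and do not resemble those for which the methods search.

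The work of Serebrenik and De Schreye~\cite{SD}, continued in~\cite{DS}, contains results of both kinds. Its main theorem says that a definite program $P$ LD-terminates for a set $S$ of atomic queries if and only if $P$ is \emph{term-acceptable} w.r.t.\ $S$, that is, its recursive calls decrease in some well-founded order. The motivation for using orders is that they can be much simpler than level mappings.

\begin{example}\label{ex:ack}
Let the following program be called with numerals in the first two positions and a variable in the third.
\begin{align*}
&\mathit{ack}(0,Y,s(Y)).\\
&\mathit{ack}(s(X),0,Z)\leftarrow \mathit{ack}(X,s(0),Z).\\
&\mathit{ack}(s(X),s(Y),Z)\leftarrow \mathit{ack}(s(X),Y,W),\ \mathit{ack}(X,W,Z).
\end{align*}
Its chains of calls are so long that no primitive recursive level mapping decreases along them. Yet the lexicographic path order decreases, once the third argument is deleted. The terms being compared are no larger than the calls. $\hfill\Box$
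\end{example}

The theorem of~\cite{SD} does not say how general this advantage is, because the order in its proof is just the transitive closure of the call relation. To pose the question properly, one has to allow atoms to be encoded before they are compared.

\begin{example}\label{ex:up}
Let $\mathit{less}$ be the usual comparison of numerals, and consider
\[\mathit{up}(X,Y)\leftarrow \mathit{less}(X,Y),\ \mathit{up}(s(X),Y).\]
Every call to $\mathit{up}$ is embedded in the next one, so no simplification order decreases on the atoms themselves. Every simplification order does, if $\mathit{up}(s^m(0),s^n(0))$ is first mapped to $s^{\max(n-m,0)}(0)$. $\hfill\Box$
\end{example}

We call a map from atoms to ground terms a \emph{measure}. Without restrictions a measure may simply write down the height of the LD-tree. What matters is therefore the size of its values and the cost of computing them. We refine the theorem of~\cite{SD} to equivalences that account for both. Programs are definite, the language is finite, and bounds on the heights of LD-trees refer to all calls arising from $S$.
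\begin{itemize}
\item For every terminating program, the size of measure that a path order needs is determined, up to composition with itself and with elementary functions, by the heights of the LD-trees (Theorem~\ref{thm:scale}).
\item One lexicographic path order with a computable measure of \emph{linear} size suffices exactly when the heights are bounded by a function in a class $\LL$, defined in Section~\ref{sec:path}. This class contains all functions provably total in Peano arithmetic. Any proof by finitely many simplification orders and measures of elementary size, even non-computable ones, can be brought into this form (Theorem~\ref{thm:main}).
\item Suppose that a call may exceed a descendant in either of \emph{two} orders. Then, under the same condition, the linear measures can be computed in \emph{polynomial time} (Theorem~\ref{thm:main}). Two polynomial-time decidable well-orders suffice exactly when the heights have a computable bound (Theorem~\ref{thm:comp}). In particular, they suffice for every terminating program with a decidable set of calls.
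\end{itemize}
Deriving a complexity bound from a termination proof is a well-studied task~\cite{W94,FFSS,Schmitz}, and for that direction we adapt known techniques. The main contribution is the converse, which turns a bound into a small or easily computed witness for the \emph{unchanged} program. These are results on the existence and form of witnesses. They do not give a procedure for verifying the decreases.

After the preliminaries, we develop the properties of path orders that we need. We then treat acceptability by one order and by two orders, and show that the results cannot be tightened. Finally, we show that the syntactic criterion of~\cite{SD} already reaches every growth rate in $\LL$.

\section{Preliminaries}
\subsection{Term orders}
An \emph{order} is an irreflexive and transitive relation. A \emph{signature} $\Sigma$ is a finite set of function symbols, including a constant, together with a total precedence $\succ$. Its set of ground terms is $T(\Sigma)$. The \emph{size} $|t|$ of an expression $t$ is the number of symbol occurrences in it.

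Let $t=f(t_1,\dots,t_k)$ and $u=g(u_1,\dots,u_m)$. The term $t$ is \emph{embedded} in $u$, written $t\emb u$, if $t\emb u_j$ for some $j$, or if $f=g$ and $t_j\emb u_j$ for all $j$. A sequence is \emph{bad} if no member is embedded in a later one. A \emph{simplification order} is an order on $T(\Sigma)$ that is monotone and has the subterm property in all argument positions. Such an order $>$ is well-founded, and $t\emb u$ excludes $t>u$.

The \emph{lexicographic path order} has $t\lpo u$ in the following cases:
\begin{description}
\item[(L1)] $t_i\lpoeq u$ for some $i$;
\item[(L2)] $f\succ g$, and $t\lpo u_j$ for all $j$;
\item[(L3)] $f=g$ and, for some $i$, we have $t_j=u_j$ for $j<i$, $t_i\lpo u_i$, and $t\lpo u_j$ for $j>i$.
\end{description}
It is a total simplification order and is decidable in polynomial time. See~\cite{BN} for these facts. Adding symbols does not affect comparisons between old terms, so terms over several signatures can be regarded as terms over their disjoint union. By (L2), $t\lpo u$ whenever the root of $t$ is above all symbols of $u$. We write $\Sigma^\top$ for $\Sigma$ extended with a greatest symbol $\top$, which is a constant.

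\subsection{Logic programs}
Throughout, $P$ is a finite definite program and $S$ is a set of atomic queries, both in a fixed finite language. Atoms need not be ground, and variants are identified. The predicate of $A$ is $\rel(A)$. We write $p\simeq q$ if each of $p,q$ reaches the other in zero or more steps of the dependency graph. The set $\Call(P,S)$ of \emph{calls} consists of the leftmost atoms of goals in LD-derivations of queries in $S$.

The \emph{text} of an atom is its prefix notation, where the $j$th variable in order of first occurrence is written as a special letter followed by $j$ in binary. This is a word over a finite alphabet. Its length is the \emph{length} $\|A\|$ of the atom. Thus $\|A\|=|A|$ for ground atoms, and $|A|\le\|A\|\le 2|A|^2$ in general. Algorithms receive atoms as texts.

Let $\hgt(A)\in\N\cup\{\infty\}$ be the height of the LD-tree of $A$.

\begin{definition}
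$(P,S)$ \emph{terminates within} $f:\N\to\N$ if $\hgt(A)<f(\|A\|)$ for all $A\in\Call(P,S)$.
\end{definition}

We write $A\to B$ if there are a renamed clause $H\leftarrow B_1,\dots,B_m$ of $P$, a unifier $\theta=\mathrm{mgu}(A,H)$ and a computed answer $\sigma$ of $(B_1,\dots,B_{i-1})\theta$, such that $B=B_i\theta\sigma$. If $A\to^+B$, then $B$ is a \emph{descendant} of $A$.

We use the following standard properties of LD-resolution~\cite{Apt}. If an atom is introduced by resolving the selected atom $A$, and is later selected as $B$, then $A\to B$. Conversely, a descendant $B$ of $A$ is selected after $i\ge1$ steps of some derivation of $A$. Any derivation of a selected atom can be reproduced at the point of its selection, so that $\hgt(A)\ge i+\hgt(B)$. It follows that $\Call(P,S)$ is closed under $\to$. As there are finitely many atoms of each length, it also follows that $P$ LD-terminates for all queries in $S$ if and only if $(P,S)$ terminates within some function.

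\begin{lemma}\label{lem:growth}
There is a constant $a$, depending only on $|P|$ and the language, such that an atom selected after $i$ steps of an LD-derivation of $A$ has length at most $2^{a(\|A\|+i)}$.
\end{lemma}
\begin{proof}
Count the distinct atoms and terms occurring in a goal. Adding a renamed clause raises the count by at most $|P|$. Robinson's algorithm obtains the unifier by repeatedly replacing a variable $X$ by a term that already occurs and does not contain $X$. After such a replacement every occurring expression is the image of one that occurred before, so the count does not grow. After $i$ steps it is therefore at most $\|A\|+i|P|$. This bounds the depth of the selected atom, and length is at most exponential in depth. \qed
\end{proof}

\begin{definition}\label{def:cover}
Orders $>_1,\dots,>_k$ on atoms \emph{cover} $(P,S)$ if
\begin{itemize}
\item for every $A\in\Call(P,S)$, and
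\item for every descendant $B$ of $A$ with $\rel(B)\simeq\rel(A)$,
\end{itemize}
there is a $j$ with $A>_jB$. The program $P$ is \emph{term-acceptable w.r.t.\ $S$ by $>$} if $>$ is well-founded and covers $(P,S)$ on its own.
\end{definition}

For one order, transitivity shows that it suffices to consider pairs $A\to B$. So this is term-acceptability as defined in~\cite{SD}. Covering by several well-founded orders is the disjunctive termination argument of~\cite{CT,DLSS,PR}.

\begin{definition}
A \emph{measure} is a map $\mu$ from atoms to $T(\Sigma)$, for some signature $\Sigma$. It is \emph{bounded by $g$} if $|\mu(A)|\le g(\|A\|)$ for all $A$, and \emph{linear} if it is bounded by a linear function. An order $>$ on $T(\Sigma)$ and $\mu$ \emph{induce} the order on atoms in which $A$ exceeds $B$ when $\mu(A)>\mu(B)$. The order induced by $\lpo$ and $\mu$ is denoted by $>_\mu$.
\end{definition}

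\begin{example}
Deleting the ignored argument positions, as in~\cite{SD}, and replacing any remaining variables by a constant is a linear measure. The map of Example~\ref{ex:up} is linear too. A level mapping given by a polynomial interpretation has at most doubly exponential values. Writing them as numerals gives a measure bounded by an elementary function. $\hfill\Box$
\end{example}

\section{Further properties of path orders}\label{sec:path}
\subsection{Pairs, words and lists}
Words are compared in the \emph{shortlex} order, first by length and then lexicographically. Lists are compared lexicographically, a proper prefix being smaller.

\begin{lemma}\label{lem:codes}
After adding finitely many symbols, the following are available.
\begin{enumerate}
\item For $t,u\in T(\Sigma)$, a term $\langle t,u\rangle$ of size $|t|+|u|+1$, such that $\lpo$ compares these pairs lexicographically.
\item For each word $w$ over a given finite ordered alphabet, a term $\code(w)$ of size $2|w|+1$, such that $\lpo$ compares codes by shortlex.
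\item For each weakly $\lpo$-decreasing list $y$ over $T(\Sigma)$, a term $\lst(y)$ of size $1+\sum_i(|y_i|+2)$, such that $\lpo$ compares these terms as lists.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Take a new greatest binary symbol. A pair then exceeds all of $T(\Sigma)$, so the last condition of (L3) always holds.

2. Take the letters and $\mathit{nil}$ as constants, and a binary symbol $\circ$ above them. Let the empty word have code $\mathit{nil}$, and put $\code(wb)=\code(w)\circ b$. A non-empty word has a code above $\mathit{nil}$. If $wb$ exceeds $w'b'$, then either $w$ exceeds $w'$, or $w=w'$ and $b\succ b'$. Induction and (L3) apply.

3. Take new symbols $\mathit{box}\succ\mathit{cons}\succ\mathit{nil}$. Put $\lst([\,])=\mathit{nil}$ and $\lst([t|y])=\mathit{cons}(\mathit{box}(t),\lst(y))$. If $t$ exceeds all entries of $z$, then $\mathit{box}(t)\lpo\lst(z)$, by (L2), (L3) and induction on $z$. Now let $y$ be lexicographically greater than $z$. By (L3) we may remove their common prefix. The first entry of $y$ then exceeds all entries of $z$, and (L1) gives $\lst(y)\lpo\lst(z)$. \qed
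\end{proof}

Nested uses of these constructions take fresh symbols. We abbreviate $\langle t,\langle u,v\rangle\rangle$ to $\langle t,u,v\rangle$. The code of the binary numeral of $n$ is written $\overline n$. Thus $\overline m\lpo\overline n$ if $m>n$.

\subsection{Controlled descending sequences}
\begin{definition}
A \emph{control function} is a non-decreasing function $g:\N\to\N\setminus\{0\}$. A sequence $t_0,t_1,\dots$ is \emph{$(g,n)$-controlled} if $|t_i|\le g(n+i)$ for all $i$. Let $L_{\Sigma,g}(n)$ be the greatest number of terms in a $(g,n)$-controlled $\lpo$-descending sequence in $T(\Sigma)$. For $g(x)=c(x+1)$, with an integer $c\ge1$, we write $L^c_\Sigma$.

The class $\LL$ consists of the functions bounded everywhere by some $L^c_\Sigma$.
\end{definition}

The controlled descending sequences form a finitely branching tree without infinite branches. By K\"onig's lemma $L_{\Sigma,g}(n)$ is finite. Moreover, $L_{\Sigma,g}$ is a control function, and it is computable if $g$ is.

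The next lemma uses the technique of slowing down a descending sequence, which is familiar from proof theory; compare~\cite{FS}.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item $\LL$ contains $2^x$ and is closed under sums.
\item If $g\in\LL$ is a control function, then $L_{\Sigma,g}\in\LL$ for every $\Sigma$.
\item If $f\in\LL$, and $g\in\LL$ is a control function, then $f\circ g\in\LL$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The $2^n$ binary words of length $n$ have codes of size $2n+1$; list these in descending order. For sums, put one signature above the other and concatenate two sequences. Moving a term to a later position preserves control.

2. Let $g\le L^c_\Gamma$, and let $t_0,\dots,t_{m-1}$ be descending and $(g,n)$-controlled. Put $t_{-1}=\top$. For each $i$ with $0\le i<m$, choose a descending sequence of terms $u_{i,j}\in T(\Gamma)$, $0\le j<g(n+i)$, with $|u_{i,j}|\le c(n+i+j+1)$. List the pairs $\langle t_{i-1},u_{i,j}\rangle$ in the lexicographic order of $(i,j)$. This sequence is descending and has at least $m$ terms.

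Let $z$ be the position of $(i,j)$, counted from $0$. Then $z\ge i+j$. Also $z+1\ge|t_{i-1}|$, since for $i>0$ there are $g(n+i-1)$ pairs with first index $i-1$. So the pair at position $z$ has size at most $(c+2)(n+z+1)$.

3. If $f\le L^c_\Sigma$, then $f\circ g\le L_{\Sigma,g'}$ for $g'(x)=c(g(x)+x+1)$. Apply 1 and 2. \qed
\end{proof}

In particular, $\LL$ contains all elementary functions. It contains much more. The Hardy functions are given by $H_0(n)=n$, $H_{\alpha+1}(n)=H_\alpha(n+1)$ and $H_\lambda(n)=H_{\lambda[n]}(n)$ for limits $\lambda$. Here, for Cantor normal forms,
\[(\gamma+\omega^{\beta+1})[n]=\gamma+\omega^\beta(n+1),\qquad(\gamma+\omega^\lambda)[n]=\gamma+\omega^{\lambda[n]},\]
and $\varepsilon_0[n]$ is a tower of $n+1$ $\omega$'s. We use the classical theorem that every computable function provably total in Peano arithmetic (PA) is eventually smaller than $H_{\varepsilon_0}$; see~\cite[Chapter~4]{SW}.

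\begin{proposition}\label{prop:PA}
$\LL$ contains $H_{\varepsilon_0}$, and hence every computable function provably total in PA.
\end{proposition}
\begin{proof}
Write ordinals below $\varepsilon_0$ in Cantor normal form without coefficients. Encode them by $0^*=0$ and $(\omega^\beta+\gamma)^*=f(\beta^*,\gamma^*)$, where $f\succ0$. Then $\alpha>\alpha'$ implies $\alpha^*\lpo\alpha'^*$, by induction on the sum of the sizes. Indeed, (L2) applies if $\alpha'=0$. Otherwise $\alpha'=\omega^{\beta'}+\gamma'$ with $\gamma'<\alpha$, and (L3) applies.

The evaluation of $H_{\varepsilon_0}(n)$ passes through ordinals $\varepsilon_0[n]=\alpha_0>\dots>\alpha_m=0$. The argument at $\alpha_i$ is at most $n+i$, so $H_{\varepsilon_0}(n)\le n+m$. Passing to $\alpha_{i+1}$ multiplies the number of $\omega$'s by at most $n+i+1$. Thus $|\alpha_i^*|\le 1+2(n+2)(n+i+1)^i$, which is bounded by an elementary function of $n+i$. Now apply Lemma~\ref{lem:closure}. \qed
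\end{proof}

\subsection{From embedding to the path order}
To handle all simplification orders at once, we map bad sequences into a single path order. Such maps are known as reifications. The construction follows the ideas of~\cite{RW,Hasegawa,SS}. We give it in full, since we need values in a path order together with a bound on their size.

\begin{lemma}\label{lem:reify}
For every $\Sigma$ there are a signature $\Delta$, a constant $d$ and a map $r$ from the finite bad sequences in $T(\Sigma)$ to $T(\Delta)$, such that
\begin{enumerate}
\item $r(y)\lpo r(y')$ if $y$ is a proper prefix of $y'$;
\item $|r(y)|\le 2^{d(m+N)^2}$ if $y$ has $m$ terms, all of size at most $N$, where $N\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K\ge1$ bound the arities in $\Sigma$, and put $c=K+2$. The symbols of $\Delta$ are $F\succ\times\succ+\succ1\succ0$, of arities $K+1,2,2,0,0$. Call its terms \emph{types}. Each type has \emph{elements}, related by $\le$ as follows.
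\begin{itemize}
\item The type $0$ has no elements. The type $1$ has one element $*$, with $*\le*$.
\item $U+V$ has the elements of $U$ and of $V$, marked by two different tags. Elements with the same tag are compared as in $U$ or $V$, and others are incomparable.
\item $U\times V$ has pairs, compared componentwise.
\item $T=F(U_K,\dots,U_0)$ has trees $[v;y_1,\dots,y_m]$, where $m\le K$, $v$ is an element of $U_m$, and the $y_j$ are elements of $T$. For $x=[u;x_1,\dots,x_k]$, we have $x\le[v;y_1,\dots,y_m]$ if $x\le y_j$ for some $j$, or if $k=m$, $u\le v$ and $x_j\le y_j$ for all $j$.
\end{itemize}
The size of an element counts its stars, tags, pairs and tree nodes.

\emph{Claim.} For each element $x$ of a type $U$ there are a type $U/x$ and a map $e_x$, from the elements $y$ of $U$ with $x\not\le y$ to the elements of $U/x$, such that
\begin{description}
\item[(a)] $U\lpo U/x$, and $|U/x|\le c\,|x|\,|U|$;
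\item[(b)] $e_x(y)\le e_x(y')$ implies $y\le y'$, and $|e_x(y)|\le c\,|y|$.
\end{description}
We use induction on $|x|$, for all types at once. Put $1/{*}=0$, with the empty map. If $x$ is a tagged element $u$ of $U$, put $(U+V)/x=(U/u)+V$. The map applies $e_u$ on the left summand and is the identity on the right one. The other tag is symmetric. For products put
\[(U\times V)/(u,v)=((U/u)\times V)+(U\times(V/v)).\]
Send $(u',v')$ to $(e_u(u'),v')$ in the left summand if $u\not\le u'$, and to $(u',e_v(v'))$ in the right summand otherwise. In these cases (a) and (b) follow directly from the induction hypothesis, (L1)--(L3) and $c\ge3$.

Now let $T=F(U_K,\dots,U_0)$ and $x=[u;x_1,\dots,x_k]$. To obtain $T/x$, replace $U_k$ by $U_k/u$ and, if $k>0$, replace $U_{k-1}$ by
\[W=U_{k-1}+(U_k\times(T/x_1))+\dots+(U_k\times(T/x_k)).\]
The type $T$ exceeds every $U_j$ by (L1), and every $T/x_i$ by induction. So it exceeds $W$ by (L2). As $U_k\lpo U_k/u$, it exceeds $T/x$ by (L3). Since $2+|U_k|\le|T|$,
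\[|T/x|\le|T|+c|u||T|+\sum_{i=1}^k\bigl(|T|+c|x_i||T|\bigr)\le c|x||T|.\]
This proves (a).

Let $\iota_0,\dots,\iota_k$ be the injections of the summands of $W$; each adds at most $K$ tags. Suppose $x\not\le y=[v;y_1,\dots,y_m]$. Then $x\not\le y_j$ for all $j$, so $z_j=e_x(y_j)$ is defined by recursion on $y$. Put
\[
e_x(y)=\begin{cases}
[v;z_1,\dots,z_m]&\text{if }m\notin\{k-1,k\},\\
[\iota_0(v);z_1,\dots,z_m]&\text{if }m=k-1,\\
[e_u(v);z_1,\dots,z_k]&\text{if }m=k,\ u\not\le v,\\
[\iota_i(v,e_{x_i}(y_i));z_1,\dots,z_{i-1},z_{i+1},\dots,z_k]&\text{if }m=k,\ u\le v.
\end{cases}
\]
In the last case $i$ is the least index with $x_i\not\le y_i$, which exists because $x\not\le y$. The root of $y$ gives rise to at most $K+2$ constructors, and its label and children grow by a factor of at most $c$. Hence $|e_x(y)|\le c|y|$.

Suppose $e_x(y)\le e_x(y')$. We show $y\le y'$ by induction on $y'$. If $e_x(y)$ is below a child $e_x(y'_j)$ of $e_x(y')$, then $y\le y'_j$, and so $y\le y'$. Otherwise the two roots have equally many children, and their labels and children are related. The number of children and the injection determine the case of the definition and the index $i$. These are therefore the same for $y$ and $y'$. By (b) for $e_u$ and $e_{x_i}$, and by induction for the other children, the label and children of $y$ are below those of $y'$. Thus $y\le y'$, and the claim is proved.

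For a bad sequence of elements of $U$, define $r_U()=U$ and
\[r_U(x_1,\dots,x_m)=r_{U/x_1}(e_{x_1}(x_2),\dots,e_{x_1}(x_m)).\]
The sequence on the right is bad by (b). Appending an element changes the value from a type $V$ to a type $V/x$, which is smaller. If all $|x_i|\le N$, then the $i$th division is by an element of size at most $c^{i-1}N$. The value therefore has size at most $|U|(c^mN)^m$.

Finally, let $U_m$ be a sum with one summand $1$ for each $m$-ary symbol of $\Sigma$, or $0$ if there is none. The elements of $U=F(U_K,\dots,U_0)$ under $\le$ are the terms of $T(\Sigma)$ under $\emb$, with sizes changed by at most a constant factor. Take $r=r_U$. \qed
\end{proof}

\section{Term-acceptability with a measure}
In this section we relate the size of measures to the heights of LD-trees.

\begin{definition}
A \emph{scale} is a set of control functions that contains $2^x$ and is closed under sums and composition.
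\end{definition}

Every elementary function is bounded by a member of any given scale. The set of all control functions is a scale. By Lemma~\ref{lem:closure}, so is the set of control functions in $\LL$.

We start with the passage from orders to bounds. It is the usual multiset argument on goals~\cite{DM,AP}, with sizes taken into account.

\begin{proposition}\label{prop:upper}
Let $\GG$ be a scale. Suppose that $(P,S)$ is covered by finitely many orders, each induced by a simplification order and a measure bounded by a member of $\GG$. Then $(P,S)$ terminates within $L_{\Gamma,g'}$ for some $\Gamma$ and some $g'\in\GG$.
\end{proposition}
\begin{proof}
Let the measures be $\mu_1,\dots,\mu_k$, with a common bound $g\in\GG$. Take a new $k$-ary symbol $\hat p$ for each predicate $p$, and put $\nu(B)=\hat p(\mu_1(B),\dots,\mu_k(B))$ when $\rel(B)=p$. The new symbols occur only at the root. Hence $\nu(B)\emb\nu(B')$ implies $\rel(B)=\rel(B')$ and $\mu_j(B)\emb\mu_j(B')$ for all $j$. In that case $B$ exceeds $B'$ in none of the orders. So $\nu$ maps every $\to$-chain of calls to a bad sequence. Let $r$ and $d$ be given by Lemma~\ref{lem:reify} for the signature of $\nu$.

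Consider goals $G_0,\dots,G_m$ of an LD-derivation of a call $A$, and let $n=\|A\|$. Give each atom in a goal a sequence of \emph{ancestors}. That of $A$ is empty. When a selected atom $B$ with ancestors $y$ is resolved, the new body atoms receive $y$ followed by $B$. Ancestors are not affected by later substitutions. Each such sequence is a $\to$-chain of calls, so we may label an atom with ancestors $y$ by $r(\nu(y))$.

By induction, the ancestors of an atom in a goal form a prefix of those of its left neighbour. The labels of $G_i$, read from right to left, therefore form a weakly decreasing list $\lambda_i$. A resolution step replaces the last entry by zero or more smaller ones. By Lemma~\ref{lem:codes},
\[\lst(\lambda_0)\lpo\dots\lpo\lst(\lambda_m),\]
over a signature $\Gamma$ that does not depend on the derivation.

The goal $G_i$ has at most $1+i|P|$ atoms, each with at most $i$ ancestors. By Lemma~\ref{lem:growth}, the images of the ancestors under $\nu$ have size at most $N=1+k\,g(2^{a(n+i)})$. Hence
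\[|\lst(\lambda_i)|\le1+(1+i|P|)\bigl(2+2^{d(i+N)^2}\bigr).\]
By the closure properties of a scale, this is at most $g'(n+i)$ for a fixed $g'\in\GG$. Thus $m+1\le L_{\Gamma,g'}(n)$. \qed
\end{proof}

For the converse, we rewrite a level mapping with very large values as a measure with small values. This is possible because there are few short atoms, so that few levels need short names. As in alphabetic coding~\cite{GM}, we name these levels first and insert the others later. The order on names formed in this way need not be well-founded. We embed it into the path order by tagging successive rounds of insertion with the terms of a long descending sequence.

\begin{lemma}[Compression]\label{lem:compress}
Let $g$ be a control function and $h=L_{\Sigma,g}$. Let $X$ be a set of atoms, and let $\ell:X\to\N$ satisfy $\ell(A)<h(\|A\|)$ for all $A\in X$. Then there are a measure $\mu$ and a constant $C$ such that
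\begin{enumerate}
\item for $A,B\in X$, $\ell(A)>\ell(B)$ implies $\mu(A)\lpo\mu(B)$, and $\ell(A)=\ell(B)$ implies $\mu(A)=\mu(B)$;
\item $\mu$ is bounded by $Cx\,g(2x)$, and $\mu$ is linear if $g(x)=c(x+1)$;
\item $\mu$ is computable if $X$ is decidable and $g$ and $\ell$ are computable.
\end{enumerate}
\end{lemma}
\begin{proof}
Outside $X$, let $\mu$ be a fixed constant symbol. Call the members of $\ell(X)$ \emph{levels}. For a level $v$, let $\delta(v)$ be the least length of an atom of level $v$.

\emph{Blocks.} Let $b(v)$ be the least $n\ge1$ with $v<h(n)$. Then $b$ is non-decreasing and $b(v)\le\delta(v)$. The set $V_n$ of levels with $b(v)=n$ has at most $h(n)$ members. For each $n$, fix a $(g,n)$-controlled descending sequence $t_0,\dots,t_{h(n)-1}$, the first one in some effective enumeration. We suppress $n$ in the notation.

\emph{Rounds.} For $v\in V_n$, let $j(v)$ be the least $j\ge0$ with $\delta(v)\le2^jn$. Let $j_0<\dots<j_{q-1}$ be the values taken by $j$ on $V_n$. Note that $q\le h(n)$. Put $N_i=2^{j_i}n$, and define $i(v)$ by $j_{i(v)}=j(v)$. Using $j_i\ge i$, the minimality of $j(v)$ and $1\le n\le\delta(v)$, we obtain
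\begin{equation}\label{eq:rounds}
n+i\le N_i,\qquad N_{i(v)}\le2\delta(v),\qquad\sum_{i\le i(v)}N_i\le4\delta(v).
\end{equation}

\emph{The measure.} For $v\in V_n$ and $i<q$, let
\[d_i(v)=\#\{w\in V_n\mid i(w)\le i\text{ and }w\le v\}.\]
For an atom $A$ of level $v\in V_n$, put
\[\mu(A)=\Bigl\langle\overline n,\ \lst\bigl(\bigl[\langle t_0,\overline{d_0(v)}\rangle,\dots,\langle t_{i(v)},\overline{d_{i(v)}(v)}\rangle\bigr]\bigr)\Bigr\rangle.\]
The terms $t_i$ exist because $i(v)<q\le h(n)$. The list is decreasing because they are. The signature does not depend on $n$.

\emph{Proof of 1.} The value $\mu(A)$ depends only on the level of $A$. Let $v>w$ be levels. If $b(v)>b(w)$, the first components decide. Otherwise both lie in one $V_n$. Then $d_i(v)\ge d_i(w)$ for all $i$. For $i=i(v)$ the inequality is strict, since $v$ itself is counted on the left only. So if the two lists differ at a common position, the first difference favours $v$. If they do not, then $i(w)<i(v)$, and the list of $w$ is a proper prefix of that of $v$. In both cases Lemma~\ref{lem:codes} gives the claim.

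\emph{Proof of 2.} Every level counted in $d_i(v)$ is that of an atom of length at most $N_i$. There are $2^{O(N_i)}$ such atoms, so $\overline{d_i(v)}$ has size $O(N_i)$. Also $|t_i|\le g(n+i)\le g(N_i)$. By~\eqref{eq:rounds},
\[|\mu(A)|\le O(\delta(v))+\sum_{i\le i(v)}g(N_i).\]
The sum has $i(v)+1\le2\delta(v)$ terms, each at most $g(2\delta(v))$. If $g(x)=c(x+1)$, the sum is at most $8c\,\delta(v)$, again by~\eqref{eq:rounds}. It remains to note that $\delta(v)\le\|A\|$.

\emph{Proof of 3.} Under the hypotheses, $h$ and the chosen sequences are computable. Given $A\in X$, compute $v=\ell(A)$ and $n=b(v)$. Inspecting the atoms of length at most $\|A\|$ gives $\delta(v)$ and $j(v)$. Inspecting those of length at most $2^{j(v)}n$ gives all $w\in V_n$ with $j(w)\le j(v)$, together with $j(w)$. These data determine $\mu(A)$. \qed
\end{proof}

On $X$, the measure gives exactly the same comparisons as the level mapping. Properties of these comparisons, such as the rigidity and output-independence of~\cite{SD}, are therefore preserved on $X$.

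\begin{theorem}\label{thm:scale}
Let $P$ be a definite program and $S$ a set of atomic queries in a finite language. For every scale $\GG$, the following are equivalent.
\begin{enumerate}
\item $(P,S)$ terminates within $L_{\Sigma,g}$ for some $\Sigma$ and some $g\in\GG$.
\item $P$ is term-acceptable w.r.t.\ $S$ by $>_\mu$, for a measure $\mu$ bounded by a member of $\GG$.
\item $(P,S)$ is covered by finitely many orders, each induced by a simplification order and a measure bounded by a member of $\GG$.
\end{enumerate}
\end{theorem}
\begin{proof}
$1\Rightarrow2$. Apply Lemma~\ref{lem:compress} with $\ell=\hgt$ and
\[X=\{A\mid\hgt(A)<L_{\Sigma,g}(\|A\|)\}.\]
This set contains all calls. A descendant $B$ of a call $A$ is a call of smaller height, so $A>_\mu B$. The function $Cx\,g(2x)$ is bounded by a member of $\GG$.

$2\Rightarrow3$ is immediate, and $3\Rightarrow1$ is Proposition~\ref{prop:upper}. \qed
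\end{proof}

For $\Sigma=\{s,0\}$ we have $L_{\Sigma,g}\ge g$. So for the scale of all control functions, condition 1 is plain LD-termination for $S$. The completeness direction of~\cite[Theorem~1]{SD} is thus the coarsest case of Theorem~\ref{thm:scale}.

\section{Term-acceptability with two orders}
The measure just constructed is small, but evaluating it involves running the program. We shall see in Section~\ref{sec:limits} that a high cost is unavoidable for one order. With two orders it can be avoided. All we use about a descendant is that it differs from its ancestor and is not too much longer.

\begin{definition}
Let $h$ be a control function. Two orders $>_1,>_2$ on atoms form an \emph{$h$-pair} if $A>_1B$ or $A>_2B$ holds for all distinct atoms $A,B$ with $\|B\|\le h(\|A\|)$.
\end{definition}

\begin{lemma}\label{lem:near}
If $(P,S)$ terminates within a control function $f$, and $h(n)=2^{a(n+f(n))}$, then every $h$-pair covers $(P,S)$.
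\end{lemma}
\begin{proof}
A descendant $B$ of a call $A$ has smaller height, so $B\ne A$. It is selected after fewer than $f(\|A\|)$ steps of a derivation of $A$. Apply Lemma~\ref{lem:growth}. \qed
\end{proof}

A total order and its reverse form an $h$-pair, but on an infinite set they are not both well-founded. We shall divide the atoms into finite \emph{phases}, and make the two orders disagree only within a phase and between neighbouring phases. The phases are arranged in the two ways
\[1<0<3<2<5<4<\cdots\qquad\text{and}\qquad0<2<1<4<3<\cdots.\]
Formally, let $\rho_1$ exchange $2i$ and $2i+1$ for all $i\ge0$. Let $\rho_2$ fix $0$ and exchange $2i+1$ and $2i+2$. For each $k$, one of them sends $k$ to $k+1$ and permutes $\{0,\dots,k+1\}$. Hence
\begin{equation}\label{eq:swap}
k'\le k+1\text{ and }k'\ne k\quad\text{imply}\quad\rho_1(k)>\rho_1(k')\text{ or }\rho_2(k)>\rho_2(k').
\end{equation}
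To locate the phase of an atom quickly we use a clocked computation, as in~\cite{Ladner}. For path orders the clock is a greedy descent, of the kind studied in~\cite{BCW,Schmitz}.

\begin{lemma}\label{lem:two}
Let $h$ be a control function.
\begin{enumerate}
\item If $h$ is computable, there is an $h$-pair of well-orders of type at most $\omega$, both decidable in polynomial time.
\item If $h\in\LL$, there is an $h$-pair $>_{\mu_1},>_{\mu_2}$, where $\mu_1$ and $\mu_2$ are linear measures computable in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Fix a Turing machine for $h$, with running time $T(m)$ on input $m$. Put $m_0=0$ and
\[m_{k+1}=m_k+1+h(m_k)+T(m_k).\]
The phase $\pi(A)$ is the $k$ with $m_k\le\|A\|<m_{k+1}$. To find it, compute $m_1,m_2,\dots$ in turn. Stop as soon as a value exceeds $\|A\|$ or a run of the machine exceeds $\|A\|$ steps. This takes polynomial time.

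Let $>_1$ compare atoms first by $\rho_1\circ\pi$, and then by the shortlex order of their texts. Let $>_2$ compare them first by $\rho_2\circ\pi$, and then by the reverse of shortlex. Both are total and decidable in polynomial time. Phases are finite, so in both orders each atom has finitely many atoms below it.

Let $A\ne B$, $\|B\|\le h(\|A\|)$ and $\pi(A)=k$. Then $\|B\|\le h(m_{k+1})<m_{k+2}$, so $\pi(B)\le k+1$. If $\pi(B)\ne k$, apply~\eqref{eq:swap}. If $\pi(B)=k$, the two orders compare $A$ and $B$ in opposite ways.

2. Put $\tau(A)=\lfloor\log_2\|A\|\rfloor$ and $h'(x)=h(2^{x+1})$. By Lemma~\ref{lem:closure}, $h'\le L^c_\Sigma$ for some $\Sigma$ and $c$. Define numbers $\pi_x$ and terms $\alpha_x\in T(\Sigma^\top)$, starting from $\pi_0=0$ and $\alpha_0=\top$.
\begin{itemize}
\item If some $t\in T(\Sigma)$ has $\alpha_x\lpo t$ and $|t|\le c(x+1)$, let $\alpha_{x+1}$ be the greatest such $t$, and let $\pi_{x+1}=\pi_x$.
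\item Otherwise let $\alpha_{x+1}=\top$ and $\pi_{x+1}=\pi_x+1$.
\end{itemize}
Phase $k$ is the set of $x$ with $\pi_x=k$. The terms $\alpha_x$ descend within a phase, so each phase is a finite interval. Let $m_k$ be the least member of phase $k$.

We claim that $m_{k+1}>h'(m_k)$. Write $m=m_k$, and take a descending sequence of $h'(m)$ terms $t_0,t_1,\dots\in T(\Sigma)$ with $|t_i|\le c(m+i+1)$. We have $\alpha_m=\top\lpo t_0$. Whenever $\alpha_{m+i}\lpo t_i$, the first rule applies at $m+i$ and gives $\alpha_{m+i+1}\lpoeq t_i$. By induction $m+h'(m)$ still lies in phase $k$, which proves the claim.

Let $w(A)$ be the text of $A$, padded with a new blank letter to length $2^{\tau(A)+1}\le2\|A\|$. Let $\code'$ be the word code for the reversed order of the alphabet. With $x=\tau(A)$, put
\begin{align*}
\mu_1(A)&=\bigl\langle\,\overline{\rho_1(\pi_x)},\ \overline x,\ \code(w(A))\,\bigr\rangle,\\
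\mu_2(A)&=\bigl\langle\,\overline{\rho_2(\pi_x)},\ \alpha_x,\ \code'(w(A))\,\bigr\rangle.
\end{align*}
Both measures are linear, since $\pi_x\le x$ and $|\alpha_x|\le c(x+1)$. Computing $\pi_x$ and $\alpha_x$ takes $x$ searches through the terms of size at most $c(x+1)$. There are $2^{O(x+1)}$ such terms, which is polynomial in $\|A\|$. So both measures are computable in polynomial time.

Let $A\ne B$ and $\|B\|\le h(\|A\|)$. Put $x=\tau(A)$, $y=\tau(B)$ and $k=\pi_x$. Then $y\le h'(x)\le h'(m_{k+1})<m_{k+2}$, so $\pi_y\le k+1$. We distinguish four cases.
\begin{itemize}
\item If $\pi_y\ne k$, one of the measures decreases by~\eqref{eq:swap}.
\item If $\pi_y=k$ and $x>y$, then $\mu_1(A)\lpo\mu_1(B)$.
\item If $\pi_y=k$ and $x<y$, then $\alpha_x\lpo\alpha_y$, so $\mu_2(A)\lpo\mu_2(B)$.
\item If $x=y$, then $w(A)$ and $w(B)$ are distinct words of equal length. The two codes compare them in opposite ways, so one of the measures decreases. \qed
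\end{itemize}
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $P$ be a definite program and $S$ a set of atomic queries in a finite language. The following are equivalent.
\begin{enumerate}
\item $(P,S)$ terminates within a function in $\LL$.
\item $P$ is term-acceptable w.r.t.\ $S$ by $>_\mu$, for a computable linear measure $\mu$.
\item $(P,S)$ is covered by $>_{\mu_1}$ and $>_{\mu_2}$, for two linear measures computable in polynomial time.
\item $(P,S)$ is covered by finitely many orders, each induced by a simplification order and a measure bounded by a function in $\LL$.
\end{enumerate}
No computability assumption is made on $S$, or on the orders and measures in 4.
\end{theorem}
\begin{proof}
In 1 we may take the function to be some $L^c_\Sigma$.

$1\Rightarrow2$. Argue as in Theorem~\ref{thm:scale}, with $g(x)=c(x+1)$. Membership in $X$, and the height of a member, are found by building the LD-tree of $A$ to depth $L^c_\Sigma(\|A\|)$. By Lemma~\ref{lem:compress}, $\mu$ is linear and computable.

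$1\Rightarrow3$. The function $h$ of Lemma~\ref{lem:near} belongs to $\LL$ by Lemma~\ref{lem:closure}. Apply Lemma~\ref{lem:two}(2).

Both 2 and 3 are special cases of 4.

$4\Rightarrow1$. Apply Proposition~\ref{prop:upper} to the scale of control functions in $\LL$, and then Lemma~\ref{lem:closure}(2). \qed
\end{proof}

If the orders need not come from path orders, the scope widens from $\LL$ to all computable bounds.

\begin{theorem}\label{thm:comp}
Let $P$ be a definite program and $S$ a set of atomic queries in a finite language. The following are equivalent.
\begin{enumerate}
\item $(P,S)$ terminates within a computable function.
\item $P$ is term-acceptable w.r.t.\ $S$ by a decidable order.
\item $(P,S)$ is covered by two well-orders of type at most $\omega$, both decidable in polynomial time.
\item $(P,S)$ is covered by finitely many decidable well-founded orders.
\end{enumerate}
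\end{theorem}
\begin{proof}
Assume 1, with a computable control function $f$. The set of atoms with $\hgt(A)<f(\|A\|)$ is decidable, and ordering it by height gives 2. Lemmas~\ref{lem:near} and~\ref{lem:two}(1) give 3. Both 2 and 3 imply 4.

Assume 4, with orders $>_1,\dots,>_k$. An \emph{$n$-history} is a sequence of atoms $B_0,B_1,\dots$, in which every index $i>0$ is assigned a smaller index as its parent, such that
\begin{itemize}
\item every index has at most $|P|$ children;
\item $\|B_i\|\le2^{a(n+i)}$ for all $i$;
\item if $i$ is a proper ancestor of $i'$ and $\rel(B_i)=\rel(B_{i'})$, then $B_i>_jB_{i'}$ for some $j$.
\end{itemize}
There is no infinite $n$-history. Otherwise its parent tree would have an infinite path, by K\"onig's lemma, and infinitely many atoms on that path would share a predicate. Ramsey's theorem would then give an infinite descending sequence in one of the orders.

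A finite $n$-history has finitely many extensions by one atom, and these can be computed. By K\"onig's lemma again, there are finitely many $n$-histories. Their greatest length $M(n)$ can therefore be found by exhaustive search. The atoms resolved in an LD-derivation of a call of length $n$ form an $n$-history, by Lemma~\ref{lem:growth} and the covering condition. Hence $(P,S)$ terminates within $M+1$. \qed
\end{proof}

In both theorems, the two orders of condition 3 depend only on the language, on $|P|$ and on the bound. Their construction does not otherwise look at the clauses.

\begin{corollary}\label{cor}
\begin{enumerate}
\item Let $\Call(P,S)$ be decidable. Then $P$ LD-terminates for all queries in $S$ if and only if two polynomial-time decidable well-orders cover $(P,S)$.
\item Let $\Call(P,S)$ be contained in a primitive recursive set $D$, and suppose that PA proves that every atom in $D$ has a finite LD-tree. Then all conditions of Theorem~\ref{thm:main} hold.
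\end{enumerate}
\end{corollary}
\begin{proof}
Consider $f(n)=1+\max\{\hgt(A)\mid A\in D,\ \|A\|\le n\}$, where $\max\emptyset=0$, and where $D=\Call(P,S)$ in the first case. In that case termination makes $f$ computable, and Theorem~\ref{thm:comp} gives both directions. In the second case $f$ is provably total in PA, and Proposition~\ref{prop:PA} applies. \qed
\end{proof}

For instance, if $P$ is well-moded and $S$ consists of all atoms with ground input arguments, then $\Call(P,S)=S$ is decidable.

\section{Limits of the results}\label{sec:limits}
First we show that two orders cannot be replaced by one in condition 3 of either theorem. Steila and Yokoyama~\cite{SY} use a similar device to encode a set into a ranking function.

\begin{proposition}\label{prop:one}
For every decidable $U\subseteq\N$ there is a pair $(P,S)$, terminating within a computable function, such that every order $>$ by which $P$ is term-acceptable w.r.t.\ $S$ satisfies
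\[p(s^n(0))>q(s^n(0))\quad\text{if and only if}\quad n\in U.\]
In particular, some $(P,S)$ terminates within an elementary function, although $P$ is not term-acceptable w.r.t.\ $S$ by any order decidable in polynomial time.
\end{proposition}
\begin{proof}
Take a deterministic counter machine deciding $U$. For each instruction $l$ use a predicate $c_l(X,R_1,\dots,R_k,V)$. The $R_i$ hold the counters as numerals, and $X$ and $V$ are passed on unchanged. An increment becomes one binary clause. A test with decrement becomes two, whose heads match $0$ and $s(R)$. The accepting and rejecting instructions become facts with last arguments $\mathit{yes}$ and $\mathit{no}$. Add the clauses
\begin{align*}
p(X)&\leftarrow c_0(X,X,0,\dots,0,\mathit{yes}),\ q(X).\\
q(X)&\leftarrow c_0(X,X,0,\dots,0,\mathit{no}),\ p(X).
\end{align*}
Let $S$ consist of all $p(s^n(0))$ and $q(s^n(0))$. Every call has some $s^n(0)$ as its first argument, and its derivation runs the machine on $n$ at most twice. This gives a computable bound.

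If $n\in U$, then $p(s^n(0))\to q(s^n(0))$, and otherwise $q(s^n(0))\to p(s^n(0))$. Since $p\simeq q$ and orders are asymmetric, the equivalence follows.

By the time hierarchy theorem, some $U$ is decidable in time elementary in $n$, but not in time polynomial in $n$. Counter machines simulate Turing machines with elementary overhead, so for this $U$ the bound is elementary. \qed
\end{proof}

Next, the measures cannot in general be smaller than linear.

\begin{example}
Consider a binary counter, called on ground lists of bits.
\begin{align*}
&\mathit{count}(X)\leftarrow\mathit{dec}(X,Y),\ \mathit{count}(Y).\\
&\mathit{dec}([1|X],[0|X]).\\
&\mathit{dec}([0|X],[1|Y])\leftarrow\mathit{dec}(X,Y).
\end{align*}
It terminates within an exponential function. A list of $n$ ones starts a chain of $2^n$ calls to $\mathit{count}$, each of length $2n+2$. If the orders induced by $\mu_1,\dots,\mu_k$ cover the program, the tuples $(\mu_1(A),\dots,\mu_k(A))$ along this chain are distinct. Signatures are finite, so one of these terms has size $\Omega(n)$. $\hfill\Box$
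\end{example}

Finally, the conditions of Theorem~\ref{thm:main}, those of Theorem~\ref{thm:comp}, and plain termination are all different. The restrictions on the heights can therefore not be dropped.

\begin{example}
Enumerate the functions $L^c_\Sigma$ effectively as $f_0,f_1,\dots$. The function $D(n)=1+\max_{j\le n}f_j(n)$ is computable and is not in $\LL$. Translate, as above, a counter machine that computes $D(n)$ in an initially empty counter, and take its initial configurations as $S$. This pair terminates within a computable function. It has queries of length $O(n)$ and height at least $D(n)$, so by Lemma~\ref{lem:closure} it terminates within no function in $\LL$.

Now translate a universal counter machine, and take as $S$ the initial configurations from which it halts. This program LD-terminates for $S$, but a computable bound would decide the halting problem. $\hfill\Box$
\end{example}

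\section{The results for rigid term-acceptability}
One might suspect that the size of $\LL$ is due to our liberal notion of measure. We show that it is not, using the syntactic criterion of~\cite[Theorem~2]{SD}.

That criterion, \emph{rigid term-acceptability}, asks for a well-founded order on terms and atoms in which every call is equivalent to all its instances. It also asks for an \emph{interargument relation} for each predicate. This is a condition on the arguments, expressed through the order, that holds of all atoms implied by the program. For every clause $H\leftarrow B_1,\dots,B_m$ and every $i$ with $\rel(B_i)\simeq\rel(H)$, the atom $H\theta$ must exceed $B_i\theta$ whenever $B_1\theta,\dots,B_{i-1}\theta$ satisfy their relations.

Fix $\Sigma$, disjoint from the language of $P$, and $c\ge1$. We transcribe (L1)--(L3) as a new predicate, whose second argument limits the search. For all symbols $f/k\succ g/m$ of $\Sigma^\top$ in the third clause, and all $f/k$ and $1\le i\le k$ in the others, with $t=f(X_1,\dots,X_k)$, take
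\begin{align*}
&\down(t,N,X_i).\\
&\down(t,s(N),Y)\leftarrow\down(X_i,N,Y).\\
&\down(t,s(N),g(Y_1,\dots,Y_m))\leftarrow\down(t,N,Y_1),\dots,\down(t,N,Y_m).\\
&\down(t,s(N),f(X_1,\dots,X_{i-1},Y_i,\dots,Y_k))\leftarrow\\
&\qquad\down(X_i,N,Y_i),\ \down(t,N,Y_{i+1}),\dots,\down(t,N,Y_k).
\end{align*}
The \emph{clocked program} $P'$ consists of these clauses and, for each clause $p(\bar t)\leftarrow q_1(\bar u_1),\dots,q_m(\bar u_m)$ of $P$, the clause
\[p(T,N,\bar t)\leftarrow\down(T,N,T'),\ q_1(T',s^{2c}(N),\bar u_1),\dots,q_m(T',s^{2c}(N),\bar u_m),\]
with fresh variables $T,N,T'$. For $A=p(\bar t)$, put $A^{[n]}=p(\top,s^{2c(n+1)}(0),\bar t)$.

\begin{theorem}\label{thm:clock}
\begin{enumerate}
\item $P'$ is rigidly term-acceptable w.r.t.\ the set of atoms whose first two arguments are ground. The order is the lexicographic path order on these two arguments. The only non-trivial interargument relation says that the first argument of $\down$ exceeds the third.
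\item If $A$ has an LD-derivation of $m\le L^c_\Sigma(n)$ steps in $P$, then $A^{[n]}$ has one of at least $m$ steps in $P'$.
\item If $(P,S)$ terminates within $L^c_\Sigma$, then each $A\in S$ has the same computed answers in $P$ as $A^{[\|A\|]}$ has in $P'$, up to renaming and multiplicity.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Extend the precedence to all function symbols of $P'$ and $0$. For a term $t$, let $t^\circ$ result from replacing all variables by $0$. For an atom, let $p(t,u,\dots)^\circ=\langle t^\circ,u^\circ\rangle$. Compare expressions by $\lpo$ on their images, and regard those with the same image as equivalent.

By induction on refutations, a successful call to $\down$ with ground first two arguments grounds the third. Hence all calls have ground first two arguments, and the order is rigid on them. Each clause for $\down$ preserves the stated relation, by (L1)--(L3), so the relation is valid. In these clauses every body atom has a smaller first argument than the head, or the same first argument and a smaller second one. In the other clauses the relation for $\down$ gives a decrease from $T$ to $T'$. Lemma~\ref{lem:codes}(1) yields all the required decreases.

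2. Let $t\lpo u$ in $T(\Sigma^\top)$ and $j\ge|t|+|u|$. Then $\down(t,s^j(0),Y)$ has the computed answer $Y=u$. This follows by induction on $|t|+|u|$, since all premises of (L1)--(L3) have smaller total size.

Choose a descending sequence $t_0,\dots,t_{m-1}$ in $T(\Sigma)$ with $|t_i|\le c(n+i+1)$, and put $t_{-1}=\top$. Follow the given derivation, so that an atom with $i$ ancestors has the additional arguments $t_{i-1}$ and $s^{2c(n+i+1)}(0)$. If this atom is resolved, then $i<m$. Since $|t_{i-1}|+|t_i|\le2c(n+i+1)$, the call to $\down$ can return $t_i$, and the new body atoms have the required form. The original arguments are instantiated as in the given derivation.

3. Every refutation of $A$ has fewer than $L^c_\Sigma(\|A\|)$ steps, so the construction in 2 turns it into a refutation with the same answer. Conversely, erasing the additional arguments and the steps for $\down$ turns a refutation in $P'$ into one in $P$ with the same answer. \qed
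\end{proof}

\begin{example}
Let $P$ be $p\leftarrow p$, and let $f\in\LL$. For suitable $\Sigma$ and $c$, the program $P'$ satisfies the syntactic criterion, and the query $p^{[n]}$, of length $O(n)$, has height at least $f(n)$. So no smaller class of bounds would do in Theorem~\ref{thm:main}, even for measures that merely select two arguments.

For $f=H_{\varepsilon_0}$, PA cannot prove that all $p^{[n]}$ have finite LD-trees. By contrast, a finite rewrite system oriented by a lexicographic path order has derivation lengths bounded by a multiply recursive function~\cite{W95}, and such functions are provably total in PA. No such system can simulate $P'$ step by step from terms of size $O(n)$. $\hfill\Box$
\end{example}

\section{Conclusion}
We have refined the characterisation of LD-termination in~\cite{SD}, so that it says what the witnessing order can look like. For definite programs whose calls have LD-trees of height bounded in $\LL$, the advantage seen in Example~\ref{ex:ack} is always available: a path order on terms of linear size replaces the level mapping. For these programs, and for no others, two such orders with polynomial-time measures cover all recursive calls. Two polynomial-time well-orders do so precisely when the heights have a computable bound.

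The closest earlier work derives bounds from termination proofs. Weiermann~\cite{W94} and Lepper~\cite{Lepper} give upper and lower bounds for rewrite systems oriented by simplification orders. Figueira et al.~\cite{FFSS} and Steila and Yokoyama~\cite{SY} treat disjunctive arguments, and Schmitz~\cite{Schmitz} treats controlled ranking functions into ordinals below $\varepsilon_0$. Proposition~\ref{prop:upper} and the implication $4\Rightarrow1$ of Theorem~\ref{thm:comp} belong to this line.

The converses that we know of provide \emph{some} program with a prescribed behaviour. For example, Berardi, Oliva and Steila~\cite{BOS} show that each primitive recursive function is computed by a program with a transition invariant made of primitive recursive relations of height $\omega$. Theorem~\ref{thm:clock} is of that kind. Lemmas~\ref{lem:compress} and~\ref{lem:two} instead supply witnesses for \emph{every} program that obeys the bound. To our knowledge they, and the resulting equivalences, are new. It is often observed that the components of a disjunctive argument can be simpler than a single ranking function~\cite{PR,FFSS}. Theorem~\ref{thm:comp} and Proposition~\ref{prop:one} show that, already between one order and two, this gap has no computable bound.

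Our measures act on atoms as a whole, and they are constructed from a known bound. We leave open which programs admit small measures defined by recursion on the structure of terms, which is the form that a constraint-based analyser would search for.

\end{document}
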